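# Tight Asymptotic Bounds on Approximate Equilibria in Spatial Competition with a Fixed Electorate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Hotelling–Downs model, $m$ candidates choose distinct positions on a line, and each receives the votes of the voters nearest to him. Bhaskar and Pyne showed that an additive $\frac1{m+1}$-equilibrium always exists, and that $\frac1{m+3}$ cannot be beaten in the worst case. Their hard distribution is chosen after $m$ is known. We ask how close to equilibrium one can get when the voters are fixed and the number of candidates grows.

We show that every fixed voter density admits a $(\frac14+o(1))/m$-equilibrium, and that $\frac14$ is the best constant valid for all densities. For densities that are continuous and positive inside an interval and have regular tails, we find the exact constant, which depends only on the tail exponents. For Gaussian voters it is $0.12638\ldots$. This is also the asymptotic worst case over log-concave densities, even those that depend on $m$. For a nonconstant, positive, continuously differentiable density $f$ on $[0,1]$, the best approximation is $(C(f)+o(1))/m^2$ with an explicit $C(f)>0$. In this case we also find the limiting distribution of the candidates in the most stable profiles. It differs from the voter distribution unless $1/f$ is affine.

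## 1 Introduction

Candidates in an election choose their platforms with an eye on both the voters and their rivals. The standard model of this behaviour, due to Hotelling [7] and Downs [4], places voters on a line and has each vote for the nearest candidate. With more than two candidates the model often has no pure equilibrium. Bhaskar and Pyne [1] measure the resulting instability by the least $\epsilon$ for which some profile leaves no candidate a gain of more than $\epsilon$. They show that the worst case is asymptotic to $1/m$, the entire vote share of an average candidate.

Their lower bound uses the density $\gamma/z$ on $[e^{-1/\gamma},1]$, with $\gamma$ much smaller than $1/m$. The electorate thus becomes more skewed as the field grows. But the opinions of voters are usually in place before the candidates arrive. We therefore reverse the order of the quantifiers and ask: *how stable can a given electorate be made when there are many candidates, and which of its features decide this?*

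The reversal changes the answer. No fixed density stays near the worst case, and for the familiar distributions the instability can be computed to leading order.

### 1.1 Related Work

The closest work is that of Bhaskar and Pyne [1], described above. In a later paper [2] they give algorithms for exact and approximate equilibria in a given instance. These rest on a separation of local from global deviations, which we also use. Eaton and Lipsey [5] observed that in an exact equilibrium the outermost candidates must be paired, and that the number of modes of the density limits the number of candidates.

Fournier [6] studies a fixed Lipschitz density bounded away from zero, on a network where candidates may share a location. He constructs multiplicative $(1+O(1/m))$-equilibria, which amounts to an additive error of $O(1/m^2)$. The order of the upper bound in our Theorem 5 is thus essentially his. The lower bound, the constant and the limiting distribution are, to our knowledge, new. Our Theorem 1 borrows his device of approximating the density by a step function.

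Osborne and Pitchik [8] show, under regularity assumptions, that symmetric mixed equilibria with many candidates follow the voter distribution. We find that the most stable pure profiles generally do not.

### 1.2 Our Contribution

Let $\epsilon_m(f)$ be the best additive approximation achievable with $m$ candidates and voter density $f$. Table 1 lists our results.

| Voter density | Behaviour of $\epsilon_m$ as $m\to\infty$ | Reference |
|---|---|---|
| Worst case, chosen after $m$ | $\sim 1/m$ | [1] |
| Every fixed density | $\le(\frac14+o(1))/m$ | Theorem 1 |
| Some fixed bounded density on $[0,1]$ | $\sim 1/(4m)$ | Theorem 2 |
| Fixed, regular tails, larger exponent $\alpha$ | $(\rho(\alpha)/2+o(1))/m$ | Theorem 3 |
| Worst log-concave case, chosen after $m$ | $\sim 0.12638\ldots/m$ | Theorem 4 |
| Fixed, nonconstant, positive, $C^1$ on $[0,1]$ | $\sim C(f)/m^2$ | Theorem 5 |

*Table 1: The best additive approximation. Regular tails and $\rho$ are defined in Section 4, and $C(f)$ in Section 5.*

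The two rates have different causes. When the density vanishes in a tail with positive exponent, the three outermost candidates determine the instability. When it is smooth and bounded away from zero, the whole electorate contributes. For instance, Gaussian voters have $\epsilon_m=\Theta(1/m)$, while any fixed truncation of them to a bounded interval has $\epsilon_m=\Theta(1/m^2)$.

## 2 Preliminaries and Notation

Voters have a probability density $f$ on a closed interval $I$, with measure $\mu$ and distribution function $F$. We allow $I$ and $f$ to be unbounded. We call $F(x)$ the *rank* of the location $x$.

A profile $X$ consists of locations $x_1<\dots<x_m$ in $I$, and $U_i$ is the mass of voters nearest to $x_i$. The *regret* $\operatorname{reg}(X)$ is the supremum of the gains available to a candidate who moves to an unoccupied location. We set
$$\epsilon_m(f)=\inf_X\operatorname{reg}(X).$$
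This is the model of [1] with the minimum separation between candidates sent to zero.

For $a\le b$, let
$$R(a,b)=\mu\big[a,\tfrac{a+b}2\big],\qquad L(a,b)=\mu\big[\tfrac{a+b}2,b\big].$$
For adjacent candidates at $a$ and $b$, these are the right votes of the first and the left votes of the second. We call them the two *halves* of the *gap* $[a,b]$. Let $E(a,b)$ be the largest mass of a subinterval of $[a,b]$ of length $(b-a)/2$. This is the supremum of the votes of a candidate who enters the gap.

Put $E_0=F(x_1)$, $E_m=1-F(x_m)$, and $E_j=E(x_j,x_{j+1})$ for $0<j<m$. Let $T=\max_jE_j$. Without passing a neighbour, candidate $i$ can gain
$$S_i=E(x_{i-1},x_{i+1})-U_i\quad(1<i<m),\qquad S_1=L(x_1,x_2),\qquad S_m=R(x_{m-1},x_m).$$
Every other deviation yields at most $E_j$ for some $j\notin\{i-1,i\}$, and each such value can be approached. Also $E_{i-1},E_i\le U_i+S_i$. Hence, as in [2],
$$\operatorname{reg}(X)=\max_i\max\{S_i,\;T-U_i\}.\tag{1}$$

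The right side is continuous in $X$. We therefore allow ties $x_i=x_{i+1}$ in our constructions and evaluate them by (1). A tie represents candidates standing back to back, and allowing ties does not change $\epsilon_m(f)$.

A candidate who moves towards a neighbour can win only that neighbour's half of their common gap. So for $1<i<m$,
$$S_i\le\max\{R(x_{i-1},x_i),\,L(x_i,x_{i+1})\}.\tag{2}$$
Every half of a gap has mass at most $T$, so $U_i\le2T$. Since the $U_i$ sum to one, this and (1) give
$$\frac1{2m}\le T\le\frac1m+\operatorname{reg}(X).\tag{3}$$

## 3 Approximate Equilibria for Every Fixed Density

**Theorem 1.** *For every voter density $f$, $\ \limsup_{m\to\infty}m\,\epsilon_m(f)\le\frac14$.*

At the scale of one candidate's votes, most of a fixed density looks uniform, and there we can space the candidates widely. The following claim handles the rest of the line, however irregular it is.

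**Claim 1.** *Given candidates at $p\le q$ and a number $\theta>0$, we can insert at most $\mu[p,q]/\theta$ candidates between them so that every half of a gap in $[p,q]$ has mass at most $\theta$, and every inserted candidate gets at least $\theta$ votes.*

*Proof.* We first find $[a,b]\subseteq[p,q]$ such that

- $R(a,b)\le\theta$, with equality unless $a=p$, and
- $L(a,b)\le\theta$, with equality unless $b=q$.

Suppose $F$ is strictly increasing on $[p,q]$. For $c\in[p,q]$, let $A(c)$ be the largest $r\le c-p$ with $\mu[c-r,c]\le\theta$. Let $B(c)$ be the largest $r\le q-c$ with $\mu[c,c+r]\le\theta$. Both functions are continuous and nonnegative, and $A(p)=B(q)=0$. So $A(c)=B(c)$ for some $c$, and we take $[a,b]=[c-A(c),c+B(c)]$.

For general $F$, add $\xi$ times Lebesgue measure to $\mu$, and let $\xi\to0$ along a sequence for which $(a,b)$ converges. Both conditions pass to the limit.

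Now make $[a,b]$ a gap. If $a>p$, insert a candidate at $a$ and recurse on $[p,a]$. If $b<q$, insert a candidate at $b$ and recurse on $[b,q]$. Each inserted candidate receives his own half of a gap of mass exactly $\theta$, which later steps do not touch. The process therefore stops after at most $\mu[p,q]/\theta$ insertions. ∎

*Proof of Theorem 1.* Fix an integer $N\ge23$, and put $\eta=1/N$ and $t=(1+17\eta)/(2m)$. Fix a step function $g\ge0$, with finitely many bounded steps in $I$, such that $\int|f-g|\le\eta^3$. Let $m$ be large, and choose $p,q$ with $F(p)=t/2$ and $F(q)=1-t/2$.

*Tiles.* Cut each step of $g$ into *tiles* of $g$-mass $2Nt$, leaving a remainder of smaller $g$-mass. Call a tile *good* if it lies in $[p,q]$ and the integral of $|f-g|$ over it is at most $\eta t$.

At most $\eta^2/t$ tiles fail the integral condition, and their total $g$-mass is at most $2\eta$. Any other tile contains more than $t/2$ voters, so it is good unless $p$ or $q$ is in its interior. The good tiles therefore have $g$-mass at least $1-2\eta-\eta^3-O(t)$. For large $m$ they contain at least $1-3\eta$ voters, and their number $n$ satisfies
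$$1-3\eta\le 2Ntn\le1+\eta.$$

*The profile.* Divide each good tile into $2N$ equal cells, with grid points numbered $0,\dots,2N$. Place candidates at points $0$ and $2N$ and at all odd points. Place candidates also at $p$ and $q$. Fill the parts of $[p,q]$ outside the good tiles by Claim 1 with $\theta=t/2$. The number of candidates used is at most
$$(N+2)n+2+\frac{6\eta}{t}\le\frac{1+16\eta}{2t}+2\le m.$$
Occupying all remaining grid points would raise the number to at least $2Nn\ge(1-3\eta)/t\ge m$. We occupy just enough of them to have exactly $m$ candidates.

*The regret.* A gap in a good tile spans one or two cells, so it has $E_j\le(1+\eta)t$. Every other gap has mass at most $t$, and $E_0=E_m=t/2$. Thus $T\le(1+\eta)t$. By construction, every candidate has $U_i\ge(\frac12-\eta)t$.

For a candidate strictly inside a good tile, all positions between his neighbours win the same $g$-mass, so $S_i\le2\eta t$. For any other candidate, the halves of the adjacent gaps have mass at most $(\frac12+\eta)t$. By (2) and the formulas for $S_1,S_m$, so does $S_i$.

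By (1), the regret is at most $(\frac12+2\eta)(1+17\eta)/(2m)$. Letting $N\to\infty$ completes the proof. ∎

To show that $\frac14$ is tight, we combine increasingly skewed copies of the hard instance of [1]. The deviation used inside each copy is theirs.

**Theorem 2.** *There is a bounded density $f$ on $[0,1]$ with $m\,\epsilon_m(f)\to\frac14$.*

*Proof.* For $j\ge1$ let $I_j=[\frac1{j+1},\frac1j]$, with length $\ell_j$, and let $\gamma_j=2^{-j}/\sqrt j$. Define
$$f\big(\tfrac1{j+1}+z\big)=\gamma_j/z\qquad\text{for }\ell_je^{-\sqrt j}\le z\le\ell_j,$$
and let $f=0$ elsewhere. Then $\mu(I_j)=2^{-j}$, and $f$ is bounded because $\gamma_je^{\sqrt j}/\ell_j\to0$. For $a\le b$ in $I_j$ we have $L(a,b)\le\gamma_j\ln2\le\gamma_j$.

Let $m$ be large and let $X$ have regret $\epsilon\le1/m$. By (3), an interval with no candidate in its interior has mass at most $4/m$. Choose $j$ with $16/m<2^{-j}\le32/m$. Then $I_j$ contains four consecutive candidates $k-1,\dots,k+2$. We have
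$$U_{k+1}+\epsilon\ \ge\ R(x_k,x_{k+2})\ \ge\ \mu[x_k,x_{k+2}]-\gamma_j\ \ge\ R(x_k,x_{k+1})+U_{k+1}-\gamma_j.$$
Hence $R(x_k,x_{k+1})\le\epsilon+\gamma_j$, and so $U_k\le\epsilon+2\gamma_j$. By (1) and (3),
$$\frac1{2m}\le T\le2\epsilon+2\gamma_j.$$
Since $m\gamma_j\le32/\sqrt j\to0$, we get $\liminf m\,\epsilon_m(f)\ge\frac14$. Theorem 1 gives the other direction. ∎

## 4 Approximate Equilibria for Regular Tails and Log-Concave Densities

In this section $f$ is continuous and positive in the interior of $I$. Let $Q=F^{-1}$ and $H=f\circ Q$, so that $Q'=1/H$ on $(0,1)$. We say that $f$ has *regular tails*, with exponents $\alpha_-,\alpha_+\in[0,\infty)$, if for all $y>0$,
$$\frac{H(sy)}{H(s)}\to y^{\alpha_-}\quad\text{and}\quad\frac{H(1-sy)}{H(1-s)}\to y^{\alpha_+}\qquad\text{as }s\to0.\tag{4}$$
These are the tail exponents of Parzen [9]. By the uniform convergence theorem for regularly varying functions [3, Theorem 1.5.2], the limits are uniform for $y$ in compact subsets of $(0,\infty)$.

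For $\alpha\ge0$, let
$$M_\alpha(a,b)=\Big(\frac{a^{1-\alpha}+b^{1-\alpha}}2\Big)^{1/(1-\alpha)},\qquad M_1(a,b)=\sqrt{ab}.$$
Put $L_\alpha(a,b)=b-M_\alpha(a,b)$ and $R_\alpha(a,b)=M_\alpha(a,b)-a$. Define $c>1$, $b\in[1,c)$ and $\rho(\alpha)$ successively by
$$L_\alpha(1,c)=1,\qquad 2L_\alpha(1,b)+R_\alpha(b,c)=1,\qquad\rho(\alpha)=L_\alpha(1,b).\tag{5}$$
We check below that these are well defined, that $\rho(\alpha)<\frac12$, and that $\rho(\alpha)>0$ exactly when $\alpha>0$.

**Theorem 3.** *If $f$ has regular tails and $\alpha=\max\{\alpha_-,\alpha_+\}$, then $m\,\epsilon_m(f)\to\rho(\alpha)/2$.*

For $\alpha=1$, equations (5) say that $\sqrt c$ is the golden ratio $\varphi$ and that $b-(2-\varphi)\sqrt b=1$. Table 2 gives this case and two others.

| Voters | $\alpha$ | $\lim m\,\epsilon_m(f)$ |
|---|---|---|
| Triangular, or Beta$(2,2)$ | $1/2$ | $(7-\sqrt{22})/27\approx0.0855$ |
| Gaussian, logistic or exponential | $1$ | $\big(4-\sqrt5-\sqrt{15-6\sqrt5}\big)/4\approx0.1264$ |
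| Cauchy | $2$ | $\approx0.165$ |

*Table 2: Some values of the limit in Theorem 3.*

**Theorem 4.** *Let $\epsilon_m^{\rm lc}$ be the supremum of $\epsilon_m(f)$ over all log-concave densities. Then $m\,\epsilon_m^{\rm lc}\to\rho(1)/2$. The same holds if the supremum is restricted to log-concave densities on $[0,1]$.*

Both proofs use a magnified picture of a tail. Let $h:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing. The *$h$-electorate* has infinite mass, and its voter of rank $y>0$ stands at
$$P_h(y)=\int_1^y\frac{dz}{h(z)}.$$
The density at that point is $h(y)$. We name locations by their ranks. Let $M_h(a,b)$ be the rank of the midpoint of $P_h(a)$ and $P_h(b)$, and let $L_h(a,b)=b-M_h(a,b)$. For $h(y)=y^\alpha$ these are $M_\alpha$ and $L_\alpha$.

Since the density is nondecreasing, a candidate's votes do not decrease as he moves right between his neighbours. So the value of entering a gap $[a,b]$ is $L_h(a,b)$. Moreover, $L_h(a,\cdot)$ starts at zero and has derivative at least $\frac12$, so $L_h(a,b)\ge(b-a)/2$.

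In particular, $c$ in (5) exists and is unique. The left side of the second equation is $L_\alpha(1,b)$ plus the votes of a candidate at $b$ with neighbours at $1$ and $c$. As $b$ runs over $[1,c]$, it increases strictly from $R_\alpha(1,c)$ to $2$. Here $R_\alpha(1,c)\le1$, with equality exactly when $\alpha=0$. This proves the assertions after (5).

Now consider a candidate whose voters have ranks $[w,w+u]$ and who stands at rank $w+l$, where $0\le l\le u$. Put $\pi(z)=\int_0^zdv/h(w+v)$, and define $z_0,z_1$ by
$$\pi(z_0)=\pi(u)-\pi(l),\qquad\pi(z_1)=2\pi(u)-\pi(l).\tag{6}$$
His right neighbour has rank $w+z_1$. By moving next to that neighbour he wins the ranks $[w+z_0,w+z_1]$, and so gains
$$\Sigma_h(w,u,l)=z_1-z_0-u.$$
We set $\Sigma_h=\infty$ if $z_1$ does not exist, and write $\Sigma_\alpha$ when $h(y)=y^\alpha$. With $\rho=\rho(\alpha)$ and $w^*=M_\alpha(1,b)$, equations (5) give
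$$\Sigma_\alpha(w^*,1-\rho,\rho)=\rho.\tag{7}$$

We need four claims. The first compares gains in different electorates, the second is the lower bound, and the last two construct a matching profile.

**Claim 2.** *Let $h,\tilde h$ be positive, continuous and nondecreasing.*

*(a) $\Sigma_h(w,u,l)$ is nondecreasing in $u$ and nonincreasing in $l$.*

*(b) If $\tilde h(\tilde w+z)/h(w+z)$ is nondecreasing in $z\ge0$, then $\Sigma_h(w,u,l)\le\Sigma_{\tilde h}(\tilde w,u,l)$.*

*Proof.* (a) Let $g(v)$ be the density at distance $v$ to the right of rank $w$. Then
$$\Sigma_h(w,u,l)=\int_0^{\pi(u)-\pi(l)}\big(g(\pi(u)+v)-g(v)\big)\,dv.$$
The integrand is nonnegative and nondecreasing in $u$. The upper limit increases with $u$ and decreases with $l$. So does $2\pi(u)-\pi(l)$, which takes care of infinite values.

(b) The hypothesis says that $\pi=\chi\circ\tilde\pi$, with $\chi$ increasing and convex and $\chi(0)=0$. We may assume that $\tilde z_1$ exists. Convexity gives $\pi(\tilde z_1)\ge2\pi(u)-\pi(l)$, so $z_1$ exists and $z_1\le\tilde z_1$. Superadditivity of $\chi$ gives $\pi(\tilde z_0)\le\pi(u)-\pi(l)$, so $z_0\ge\tilde z_0$. ∎

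**Claim 3.** *If $f$ has regular tails and one of them has exponent $\alpha$, then $\liminf m\,\epsilon_m(f)\ge\rho(\alpha)/2$.*

*Proof.* By symmetry, take the left tail. Suppose that for some $r<\rho$ and infinitely many $m$ there is a profile with regret at most $r/(2m)$. By (3), its regret is at most $rT$, and $T\to0$.

Divide all ranks by $T$, and put $w=U_1/T$, $u=U_2/T$ and $l=L(x_1,x_2)/T$. By (1),
$$w\ge1-r,\qquad u\ge1-r,\qquad l\le r.$$
Let $w+z_0$ and $w+z_1$ be the scaled ranks of $(x_1+x_3)/2$ and $x_3$. These satisfy (6) with $H(Ty)/H(T)$ in place of $h(y)$, and $z_1-z_0-u\le S_2/T\le r$.

All these scaled ranks lie in $[1-r,5]$. Pass to a subsequence on which they converge, keeping the same letters for the limits. By (4),
$$\Sigma_\alpha(w,u,l)\le r.$$

Since $F(x_1)\le T$, we also have $w\le M_\alpha(1,w+l)$ in the limit. If $w+l>b$, this gives $l\ge L_\alpha(1,w+l)>\rho$, which is false. Hence $w\le M_\alpha(1,b)=w^*$, and $(w+z)^\alpha/(w^*+z)^\alpha$ is nondecreasing in $z$. Claim 2 and (7) now give
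$$r\ \ge\ \Sigma_\alpha(w,u,l)\ \ge\ \Sigma_\alpha(w,1-\rho,\rho)\ \ge\ \Sigma_\alpha(w^*,1-\rho,\rho)=\rho,$$
a contradiction. ∎

Call $h$ *$\alpha$-admissible* if it is positive, continuous and nondecreasing, and $h(y)/y^\alpha$ is nonincreasing.

**Claim 4.** *Let $h$ be $\alpha$-admissible and $\rho=\rho(\alpha)$. The $h$-electorate has an infinite profile with ranks $1=y_1\le y_2\le\cdots$, tending to infinity, in which every $E_j\le1$, every $U_i\ge1-\rho$, and every $S_i\le\rho$.*

*Proof.* Choose $y_2$ with $L_h(1,y_2)=\rho$. Then $E_0=1$, $U_1\ge1$ and $S_1=\rho$. Write $l_i=L_h(y_{i-1},y_i)=E_{i-1}$ and $w_i=M_h(y_{i-1},y_i)$. We maintain the invariant
$$\rho\le l_i\le1,\qquad w_i\ge w^*.$$

By admissibility, $P_h$ is a convex increasing function of $\int_1^yz^{-\alpha}dz$, so $M_h\ge M_\alpha$. Hence $L_h(1,b)\le\rho$. This gives $y_2\ge b$ and $w_2=y_2-\rho\ge w^*$, so the invariant holds for $i=2$.

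Given $y_i$, let $y'$ satisfy $L_h(y_i,y')=\rho$. There are two cases.

*Case I: a neighbour at $y'$ leaves candidate $i$ at least $1-\rho$ votes.* Take $y_{i+1}=y'$. Only rightward moves can help candidate $i$, so $S_i\le l_{i+1}=\rho$.

*Case II: it leaves him fewer.* Then $l_i<1-\rho$. The function
$$\frac{(w^*+z)^\alpha}{h(w_i+z)}=\Big(\frac{w^*+z}{w_i+z}\Big)^\alpha\,\frac{(w_i+z)^\alpha}{h(w_i+z)}$$
is nondecreasing in $z$. So Claim 2 and (7) give
$$\Sigma_h(w_i,1-\rho,l_i)\le\Sigma_h(w_i,1-\rho,\rho)\le\rho.$$
Since this is finite, some $y_{i+1}>y'$ gives $U_i=1-\rho$, and for this choice $S_i\le\rho$. Also
$$\rho\le l_{i+1}\le L_h(y_{i-1},y_{i+1})=U_i+S_i\le1.$$

In both cases $w_{i+1}=w_i+U_i\ge w_i+\frac12$. The invariant is preserved, and $y_i\to\infty$. ∎

**Claim 5.** *Let $m\to\infty$ along a sequence, let $t=1/(2m)$, and let $H_m$ correspond to a density $f_m$. Suppose that:*

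*(i) $H_m(ty)/H_m(t)$ and $H_m(1-ty)/H_m(1-t)$ converge locally uniformly on $(0,\infty)$ to $\alpha$-admissible functions;*

*(ii) for each $\eta>0$ there is $Y$ such that, for large $m$, $H_m$ varies by a factor of at most $1+\eta$ on every subinterval of $[Yt,1-Yt]$ of length at most $5t$.*

*Then $\limsup m\,\epsilon_m(f_m)\le\rho(\alpha)/2$.*

*Proof.* Let $(y_i)$ and $(y_i')$ be the profiles of Claim 4 for the two limits. Fix $\eta$, take $Y$ from (ii), and fix $N$ with $y_{N-1},y'_{N-1}\ge Y$. Place candidates at ranks $ty_i$ and $1-ty_i'$ for $i\le N$. Space the other $m-2N$ candidates equally in rank between the two groups. Each of these middle gaps has mass $(2+o(1))t$.

By (i), the rescaled location $(Q_m(ty)-Q_m(t))H_m(t)/t$ converges locally uniformly to $P_h(y)$, where $h$ is the first limit. Scaled ranks of midpoints therefore also converge locally uniformly. For $i,j<N$ we obtain
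$$E_j\le(1+o(1))t,\qquad U_i\ge(1-\rho-o(1))t,\qquad S_i\le(\rho+o(1))t.$$
The same holds at the right end.

For $N\le i\le m-N+1$, the interval $[x_{i-1},x_{i+1}]$ has ranks in $[Yt,1-Yt]$. Its mass is between $(2-o(1))t$ and $5t$, since gaps in Claim 4 have mass at most $2$. By (ii), the density varies on it by a factor of at most $1+\eta$. Thus $U_i\ge(1-\eta-o(1))t$ and $S_i\le\eta U_i\le5\eta t$, and the middle gaps have $E_j\le(1+\eta+o(1))t$.

By (1), the regret is at most $(\rho+5\eta+o(1))t$, and $\eta$ is arbitrary. ∎

*Proof of Theorem 3.* Claim 3 gives the lower bound. For the upper bound we apply Claim 5 with $f_m=f$. Condition (i) holds because $y^{\alpha_-}$ and $y^{\alpha_+}$ are $\alpha$-admissible.

For (ii), uniformity in (4) gives $\theta,s_0>0$ such that $H$ varies by a factor of at most $1+\eta$ on $[s,(1+\theta)s]$ and on $[1-(1+\theta)s,1-s]$ whenever $s\le s_0$. Taking $Y=5/\theta$ covers the intervals that come within $s_0$ of an endpoint. Uniform continuity of $\log H$ on $[s_0,1-s_0]$ covers the rest. ∎

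*Proof of Theorem 4.* Formula (1) does not depend on $I$, so for the upper bound we may take $I$ to be the support of $f$. If $f$ is log-concave, the right derivative of $H$ is $(\log f)'_+\circ Q$, which is nonincreasing. So $H$ is concave and positive on $(0,1)$, and for $s<s'$,
$$\frac{1-s'}{1-s}\le\frac{H(s')}{H(s)}\le\frac{s'}s.\tag{8}$$

Let $f_m$ be any sequence of log-concave densities. By (8), condition (ii) of Claim 5 holds with $Y=5/\eta$. By (8) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence on which both functions in (i) converge locally uniformly. Each limit satisfies $1\le h(y')/h(y)\le y'/y$ for $y<y'$, and so is $1$-admissible. Claim 5 gives $\limsup m\,\epsilon^{\rm lc}_m\le\rho(1)/2$.

The Gaussian attains this limit by Theorem 3. For each $m$, its truncations to long intervals approximate it in total variation, and hence approximate the regret of all profiles uniformly. Rescaling these truncations to $[0,1]$ proves the last assertion. ∎

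## 5 Approximate Equilibria for Smooth Positive Densities

When $f$ is continuous and positive on all of $[0,1]$, Theorem 3 says only that $\epsilon_m(f)=o(1/m)$. For smooth densities we now find the leading term.

**Theorem 5.** *Let $f$ be a nonconstant, positive, continuously differentiable density on $[0,1]$. Define*
$$K=\max\Big\{\max_x\frac{|f'(x)|}{f(x)^2},\ \frac{2|f'(0)|}{f(0)^2},\ \frac{2|f'(1)|}{f(1)^2}\Big\},$$
$$W(x)=\max\Big\{\sqrt{|f'(x)|},\ \frac{\sqrt K}2f(x)\Big\},\qquad\Lambda=\int_0^1W(x)\,dx.$$
*Then $m^2\epsilon_m(f)\to C(f):=\Lambda^2/2$. Moreover, for any profiles $X^m$ with $m^2\operatorname{reg}(X^m)\to C(f)$, the empirical distribution of the candidates converges weakly to the distribution with density $W/\Lambda$.*

The first term of $W$ is the density of candidates needed to deter small moves. The second is the density needed to deter jumps from the most crowded region. The factor $2$ at the endpoints is the cost of pairing the outermost candidates.

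We work with ranks. Let
$$\kappa(s)=\frac{f'(Q(s))}{f(Q(s))^2},\qquad\psi(s)=\max\big\{\sqrt{|\kappa(s)|},\ \sqrt K/2\big\},$$
so that $W=(\psi\circ F)f$ and $\Lambda=\int_0^1\psi$. For a profile, put $s_i=F(x_i)$ and $a_j=(s_{j+1}-s_j)/2$. The proof consists of a local estimate, a lower bound and a construction.

**Claim 6.** *Suppose $\max_ja_j=O(1/m)$. Then $E_j$ and both halves of gap $j$ equal $a_j(1+O(1/m))$, and for $1<i<m$,*
$$S_i=(a_{i-1}+a_i)\max\{\kappa(s_i)a_i,\,-\kappa(s_i)a_{i-1}\}+o(m^{-2}).$$
*The error terms are uniform in $i$ and $j$.*

*Proof.* Gaps have length $O(1/m)$, and $f$ varies by a factor $1+O(1/m)$ across any two adjacent gaps. This gives the first assertion.

Let $[A,B]$ be the interval of voters of candidate $i$. Moving between his neighbours translates this interval by some $d\in[-\frac{x_i-x_{i-1}}2,\frac{x_{i+1}-x_i}2]$. By uniform continuity of $f'$, his gain is
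$$\int_0^d\big(f(B+z)-f(A+z)\big)\,dz=f'(x_i)(B-A)\,d+o(m^{-2}).$$
Up to factors $1+O(1/m)$, the length $B-A$ is $(a_{i-1}+a_i)/f(x_i)$, and the extreme values of $d$ are $-a_{i-1}/f(x_i)$ and $a_i/f(x_i)$. Maximizing over $d$ gives the formula. ∎

**Claim 7.** *Suppose that along a sequence of profiles with $m\to\infty$ we have $m^2\operatorname{reg}(X)\to r<\infty$, and that the empirical distribution of the ranks $s_i$ converges weakly to $\nu$. Then $r>0$ and $\nu(ds)\ge\psi(s)\,ds/\sqrt{2r}$.*

*Proof.* By (3), we may assume $mT\to\tau\in[\frac12,1]$. Put $b_j=ma_j$ and $v_i=b_{i-1}+b_i$. By (1) and Claim 6, uniformly for $0<j<m$ and $1<i<m$,
$$b_j\le\tau+o(1),\qquad v_i\ge\tau-o(1),\qquad v_i\max\{\kappa(s_i)b_i,-\kappa(s_i)b_{i-1}\}\le r+o(1).\tag{9}$$
Applying the last two inequalities to both endpoints of gap $j$ gives
$$|\kappa(s_j)|\,\tau b_j\le r+o(1)\qquad(2\le j\le m-2).$$

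One of any two consecutive gaps has $b_j\ge\tau/2-o(1)$. Hence $|\kappa(s)|\tau^2\le2r$ for every $s$. Next, $S_1=O(m^{-2})$ forces $b_1\to0$, and therefore $b_2\to\tau$. So $|\kappa(0)|\tau^2\le r$, and likewise at the right end. Together these give
$$K\tau^2\le2r.\tag{10}$$
Since $f$ is nonconstant, $K>0$ and so $r>0$.

Let $J\subset(0,1)$ be a closed interval of positive length, containing $n$ of the ranks. Sums below run over these $n$ candidates. We have $\sum v_i=m|J|+O(1)$. Since $v_i\le2\tau+o(1)$, inequality (10) gives
$$\liminf\frac nm\ge\frac{|J|}{2\tau}\ge\frac{|J|\sqrt K/2}{\sqrt{2r}}.$$

Now suppose $\kappa\ge\lambda>0$ on $J$. In the identity $v_ib_i=\frac12v_i^2+\frac12(b_i^2-b_{i-1}^2)$, the last term telescopes. By (9) and Cauchy–Schwarz,
$$\frac{n(r+o(1))}\lambda\ \ge\ \frac12\sum v_i^2-O(1)\ \ge\ \frac{(m|J|+O(1))^2}{2n}-O(1).$$
Thus $\liminf n/m\ge|J|\sqrt\lambda/\sqrt{2r}$. The case $\kappa\le-\lambda$ is symmetric.

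Since $J$ is closed, $\nu(J)\ge\limsup n/m$. The two bounds therefore give $\nu(J)\ge|J|\min_J\psi/\sqrt{2r}$. Summing over short disjoint intervals and using continuity of $\psi$ proves the claim. ∎

**Claim 8.** $\limsup m^2\epsilon_m(f)\le\Lambda^2/2$.

*Proof.* Fix an integer $N\ge2$ and let $\eta=1/(2N)$. The function $\beta_0=\sqrt K/(2\psi)$ takes values in $[\frac12,1]$ and satisfies $2|\kappa|\beta_0^2\le K/2$. Let $\beta(s)$ be the point of $[\frac12+\eta,1-\eta]$ nearest to $\beta_0(s)$. Then $(1-\eta)\beta_0\le\beta\le(1+2\eta)\beta_0$. Put
$$t=\frac1{2m}\int_0^1\frac{ds}{\beta(s)}\ \le\ \frac{\Lambda}{(1-\eta)\sqrt K\,m}.$$

*The ends.* Set $x_1=x_2=Q(t)$ and choose $x_3$ with $E(x_2,x_3)=t$. Then $a_2=t+O(t^2)$. We continue with pairs of candidates that gradually separate:
$$a_{2k+1}=(k+1)\eta t\quad(1\le k\le N),\qquad a_{2k+2}=(1-k\eta)t\quad(1\le k<N).$$
This places $2N+2$ candidates and ends with $a_{2N+1}=(\frac12+\eta)t$. For $3\le i\le2N+1$, the sum $a_{i-1}+a_i$ is $(1+\eta)t$ or $(1+2\eta)t$, up to $O(t^2)$. Place $2N+2$ candidates at the right end in the same way.

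*The middle.* Let the remaining candidates divide the ranks between the two groups into intervals with equal values of $\int ds/\beta$. The common value is $(2+o(1))t$, so these gaps have $a_j=(\beta(s_j)+o(1))t$.

*The regret.* We have $E_0=E_2=E_{m-2}=E_m=t$. By Claim 6, all other $E_j$ are at most $(1-\eta+o(1))t$. So $T=t$ for large $m$.

Candidate $1$ has $U_1=t$ and $S_1=0$. Candidate $2$ has $U_2+S_2=E(x_1,x_3)=t$, so $T-U_2=S_2$. The last two candidates behave in the same way. All others have $U_i\ge(1+\eta-o(1))t>T$. Hence $\operatorname{reg}(X)=\max_iS_i$.

For $2\le i\le2N+1$, Claim 6 gives
$$S_i\le\big((1+2\eta)|\kappa(0)|+o(1)\big)t^2,$$
where $|\kappa(0)|\le K/2$. The right end is symmetric. Every remaining candidate has $a_{i-1},a_i\le(\beta(s_i)+o(1))t$, so
$$S_i\le\big(2|\kappa(s_i)|\beta(s_i)^2+o(1)\big)t^2\le\big((1+2\eta)^2K/2+o(1)\big)t^2.$$
Therefore $m^2\operatorname{reg}(X)\le\big(\frac{1+2\eta}{1-\eta}\big)^2\frac{\Lambda^2}2+o(1)$. Let $N\to\infty$. ∎

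*Proof of Theorem 5.* Any sequence of profiles with $m^2\operatorname{reg}(X)$ bounded has a subsequence as in Claim 7. Since $\nu$ has mass one, that claim gives $r\ge\Lambda^2/2$. With Claim 8, this proves the first assertion.

If $r=\Lambda^2/2$, then $\nu$ dominates the probability measure $\psi(s)\,ds/\Lambda$, and so equals it. This holds for every subsequential limit. Mapping ranks to locations by $Q$ gives the density $W/\Lambda$. ∎

The candidates follow the voters in the limit exactly when $\psi$ is constant. Since $\max|\kappa|\ge K/2$, this happens exactly when $|\kappa|$ is constant, that is, when $1/f$ is affine. One such density is the hard instance $\gamma/z$ of [1], restricted to its support and rescaled. Here $\kappa\equiv-1/\gamma$, so for fixed $\gamma$ we get $\epsilon_m\sim1/(2\gamma m^2)$.

## 6 Conclusion

The worst-case instability of about $1/m$ requires an electorate tailored to the number of candidates. Every fixed density is asymptotically at least four times more stable, and log-concave densities are uniformly almost eight times more stable. For regular tails and for smooth positive densities, we have found the constants exactly.

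We have not treated the variant of [1] in which candidates at one location split their votes. Our lower bounds in Sections 4 and 5 rely on the behaviour of the outermost pair, so the constants there may change. We also do not know whether the bound $\frac14$ extends to atomless voter distributions that have no density.
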